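# Derivable Bias

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner can derive its hypothesis space from background knowledge expressed as determinations. A single derivation gives it the tree-structured bias of Russell (1988). This paper asks which hypothesis spaces can arise when *all* the determinations are taken into account, and answers the question exactly for every bound on the number of values of the unobserved features. For Boolean concepts and three-valued unobserved features, every nonempty class closed under negation and restriction arises. With Boolean unobserved features there is exactly one further obstruction: a bias that allows the conjunction of two features must allow their exclusive-or. The conjunctive and linear threshold biases can therefore be derived with three values, and with no other number. The required theory has size nearly linear in that of a circuit for evaluating the hypotheses. As a consequence, deciding whether a theory allows a given rule is $\Sigma_3^p$-complete.

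## 1 Knowledge as a Source of Bias

A determination says that certain features fix the value of another, without saying how. Suppose an agent wants to predict whether a staircase lamp is lit ($Q$) from the positions of two switches ($P_1,P_2$). It knows that each switch controls a hidden contact, that any two of the contacts and the current fix the third, and that the current controls the lamp:

$$P_1\succ B_1,\qquad P_2\succ B_2,\qquad S\succ Q,$$
$$B_1,B_2\succ S,\qquad B_1,S\succ B_2,\qquad B_2,S\succ B_1 .$$

All these features are Boolean. Chaining backward from $Q$, as in (Russell, 1988), gives a tree with leaves $P_1$ and $P_2$, which allows all 16 rules. The knowledge allows only 8. If both contacts move, then $S$ must change whenever exactly one of them does, and otherwise $S$ depends on at most one switch. So $Q$ is an affine function of the switches modulo 2. The agent has obtained what looks like a syntactic bias from statements of relevance alone.

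Russell distinguished biases derived from knowledge from those imposed as syntactic restrictions. The example makes one wonder where the boundary lies. Could other determinations entail exactly the conjunctive bias, or exactly the linear threshold functions? In general, *which hypothesis spaces can be derived?* Intersecting the biases of several trees would not take us far, since a tree with leaves $P_i$ and $P_j$ allows every function of these two features.

I first prove three laws that every derived bias obeys. I then show how determinations can force hidden features to carry out a prescribed computation. This yields the main result, Theorem 6: there are no other laws. Related work is taken up in the final section.

### 1.1 Basic Definitions

Fix integers $2\le v\le r$, write $[q]=\{0,\dots,q-1\}$, and let $n\ge2$. Constants in $O(\cdot)$ depend only on $r$.

- An *instance* is a vector $x\in[v]^n$, and a *rule* is a function $[v]^n\to[v]$.
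- The *operational features* are $P_i(x)=x_i$.
- The *goal* $Q$ takes values in $[v]$.
- All other features are *hidden*, and take values in $[r]$.

Russell's count of rules concerns the case $v=r=2$. As in that count, every combination of operational values is assumed possible.

**Definition 1 (Determination):** Let features be interpreted as functions on a set $D$. For a set of features $A$ and a feature $B$, the determination $A\succ B$ holds if any two elements of $D$ that agree on $A$ agree on $B$.

This is the functional case of the notion in (Davies & Russell, 1987). In particular, $\emptyset\succ B$ says that $B$ is constant. A determination that holds on $D$ holds on every subset of $D$.

**Definition 2 (Theory):** A *theory* is a finite set of determinations in which operational features occur only on the left and the goal only on the right. We require that $Q$ be *reachable*: it can be obtained from the operational features by repeatedly adding the right side of a determination whose left side has been obtained. A theory has *fan-in two* if no left side has more than two features.

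Thus operational features and the goal keep the roles of leaves and root. Theorem 9 shows what changes when operational features may occur on the right.

**Definition 3 (Bias):** A *world* of a theory $\Sigma$ interprets the hidden features and the goal as functions on $[v]^n$ so that all the determinations hold. The *bias* $H(\Sigma)$ is the set of rules that interpret $Q$ in some world. A class of rules is *$r$-derivable* if it equals $H(\Sigma)$ for some theory $\Sigma$.

**Definition 4 (Small rules):** An index $i$ is *relevant* to a class if some rule in the class depends on $x_i$. A rule is *small on* a set $I$ of indices if it can be written $q(u_1(x_1),\dots,u_n(x_n))$, where $u_i$ is constant for $i\notin I$ and the product of the sizes of the ranges of the $u_i$ is at most $r$.

For maps $u_i:[v]\to[v]$, we abbreviate $(u_1(x_1),\dots,u_n(x_n))$ to $u(x)$. The Boolean instance with a single 1 in position $i$ is written $e_i$.

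### 1.2 Basic Theorems

**Theorem 1:** Every $r$-derivable class $H$ obeys the following laws.

- *Substitution.* $H$ is nonempty, and if $f\in H$ then $w(f(u(x)))\in H$ for all maps $w,u_1,\dots,u_n:[v]\to[v]$.
- *Storage.* $H$ contains every rule that is small on its set of relevant indices.
- *Exclusive-or.* If $r=2$, $i\ne j$ and $x_i\wedge x_j\in H$, then $x_i\oplus x_j\in H$.

**Proof:** Since $P_i$ occurs only on the left, an interpretation that satisfies the theory with some function of $x_i$ in place of each $P_i$ is a world.

*Substitution.* Making the goal and all hidden features constant gives a world. Given any world, replace each hidden $B(x)$ by $B(u(x))$ and the goal by $w(Q(u(x)))$. The determinations hold with $u_i(x_i)$ in place of $P_i$.

*Storage.* Let $I$ be the set of relevant indices. For each $i\in I$, choose a world and two instances that differ only in position $i$ and have different goal values. Let $F_i$ be the set of features on which these instances differ. It contains $Q$, and its only operational member is $P_i$. If it contains the right side of a determination, it meets the left side.

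Given a small rule $q(u_1(x_1),\dots,u_n(x_n))$, interpret $Q$ as that rule and each hidden $B$ as the tuple
$$\big(u_i(x_i)\big)_{i\in I:\ B\in F_i}.$$
This tuple takes at most $r$ values. Consider a determination $A\succ B$ of the theory. For each $i$ with $B\in F_i$, some member of $A$ lies in $F_i$, and that member reveals $u_i(x_i)$. Hence the determination holds.

*Exclusive-or.* By substitution there is a world with $Q=x_i\vee x_j$. Replace every feature $B$ by
$$B'(x)=B(0)\oplus x_i\big(B(e_i)\oplus B(0)\big)\oplus x_j\big(B(e_j)\oplus B(0)\big).$$
For any $x,x'$ we have $B'(x)\oplus B'(x')=B(d)\oplus B(d')$. Here $(d,d')$ is $(0,0)$, $(0,e_i)$, $(0,e_j)$ or $(e_i,e_j)$, according as $x,x'$ differ in neither of the two positions, in $i$ alone, in $j$ alone, or in both. This pair does not depend on $B$, so all determinations are preserved. Each $P_l'$ is a function of $x_l$, and $Q'=x_i\oplus x_j$. □

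The lamp theory has cycles, and so will the theories constructed below. They are only a convenience. Call a theory *acyclic* if its features can be ordered so that each left side precedes its right side.

**Theorem 2:** For every fan-in two theory with $\ell$ determinations, there is an acyclic fan-in two theory with $O(\ell^2)$ determinations and the same bias.

**Proof:** Let there be $M$ hidden features, and put $T=(r-1)M+1$. Replace each hidden $B$ by copies $B^0,\dots,B^T$. Write $A^t$ for $A$ with its hidden members replaced by their $t$th copies. For $t<T$, include $B^t\succ B^{t+1}$ for each hidden $B$, and $A^t\succ B^{t+1}$ for each original $A\succ B$ with $B$ hidden. Replace each $A\succ Q$ by $A^T\succ Q$. If $B$ was reachable in $j$ steps, then $B^t$ is reachable for all $t\ge j$, so $Q$ remains reachable.

Copying turns an old world into a new one. Conversely, in a new world, add up the numbers of values taken by the features of layer $t$. This total is nonincreasing in $t$ and lies between $M$ and $rM$. It is therefore equal for two consecutive layers $t,t+1$, and then $B^{t+1}\succ B^t$ holds for every $B$. So layer $t$ satisfies the original determinations of hidden features. Since $A^t$ determines every member of $A^T$, it satisfies those of the goal as well. □

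## 2 Forcing a computation

To prove the converse of Theorem 1, we would like to declare that one hidden feature is, say, the conjunction of two others. Determinations cannot mention particular functions or values. We can, however, introduce a hidden feature for *every* function on a small set, and assert the determinations that hold among those functions. This turns out to leave almost no freedom.

Let $\Omega$ and $D$ be finite sets. Suppose each $g:\Omega\to[r]$ has an associated feature $\langle g\rangle:D\to[r]$, and that

- $\emptyset\succ\langle g\rangle$ for every constant $g$;
- $\langle g\rangle,\langle h\rangle\succ\langle\varphi(g,h)\rangle$ for all $g,h$ and all $\varphi:[r]^2\to[r]$.

Call two elements of $D$ *alike* if they agree on all these features, and let $N$ be the number of classes of alike elements. A *realization* is a map $\pi:D\to\Omega$ such that, for all $g,d,d'$,
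$$\langle g\rangle(d)=\langle g\rangle(d')\iff g(\pi(d))=g(\pi(d')).$$
Under a realization, each feature is the function it was named after, up to a renaming of values. Call the family of features *exceptional* if $r=2$, $N=4$, and each $\langle g\rangle$ equals 1 on an even number of the four classes.

**Theorem 3:** If $N>r$ and the family is not exceptional, it has exactly one realization.

**Proof:** A realization must identify exactly the alike elements. We may therefore keep one element of each class, so that $|D|=N\ge3$.

*Each pair in $D$ gives a graph on $\Omega$.* For distinct $d,d'$, let $G$ be the set of functions $g$ with $\langle g\rangle(d)=\langle g\rangle(d')$. It contains the constants and is closed under binary operations on $[r]$. Every operation on $[r]$ is a composition of binary ones (Post, 1921), so $G$ is closed under all operations.

Let $E(d,d')$ consist of the pairs of distinct points of $\Omega$ on which all members of $G$ agree. A function that is constant on each such pair is a function of the members of $G$, and so belongs to $G$. Thus
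$$\langle g\rangle(d)=\langle g\rangle(d')\iff g\text{ is constant on every edge of }E(d,d').\tag{1}$$
Since $d$ and $d'$ are not alike, $E(d,d')$ is nonempty.

*Each graph is a single edge.* Take any $r+1$ elements of $D$, and choose one edge from the graph of each of their $\binom{r+1}{2}$ pairs. If some $g$ were a proper $r$-colouring of the chosen edges, then by (1) the feature $\langle g\rangle$ would take $r+1$ values. So the chosen edges form a graph that is not $r$-colourable.

Such a graph has a subgraph of minimum degree at least $r$. That subgraph has at least $r+1$ vertices and at least $\binom{r+1}{2}$ edges, and it has exactly that many edges only if it is $K_{r+1}$. Hence the chosen edges are distinct and form a $K_{r+1}$, *however they were chosen*.

Because $r\ge2$, all but one of the edges of a $K_{r+1}$ determine the last. So each $E(d,d')$ is a single edge $e(d,d')$. Moreover, distinct pairs among any $r+1$ elements have distinct edges.

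*Triples give triangles.* Let $d,d',d''$ be distinct. By (1), a function constant on $e(d,d')$ and on $e(d',d'')$ is constant on $e(d,d'')$. The ends of the last edge therefore lie in one component of the graph formed by the first two. As the three edges are distinct, they form a triangle.

*Existence.* Fix $d_0$. The edges $e(d_0,d)$ are distinct and intersect pairwise. So either they share a vertex, or they are the three sides of a triangle.

In the first case, let $\pi(d_0)$ be the shared vertex and $\pi(d)$ the other end of $e(d_0,d)$. Since triples give triangles, $e(d,d')=\{\pi(d),\pi(d')\}$ for all distinct $d,d'$. By (1), $\pi$ is a realization.

In the second case, $D=\{d_0,d_1,d_2,d_3\}$, so $r\le3$. Also $e(d_1,d_2)=e(d_0,d_3)$, since both complete the same triangle. For $r=3$ this contradicts distinctness. For $r=2$ it says that each feature separates $d_1$ from $d_2$ exactly when it separates $d_0$ from $d_3$, which makes the family exceptional.

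*Uniqueness.* Any realization has $\{\pi(d),\pi(d')\}=e(d,d')$, as one sees by applying (1) to indicators of points. So $\pi(d)$ is the common vertex of $e(d,d')$ and $e(d,d'')$. □

This construction is affordable only when $\Omega$ is small. Uniqueness lets us join many small copies, provided that they overlap in a part with more than $r$ classes.

Consider finitely many variables ranging over $[r]$, and a list of *constraints*, each an arbitrary condition on at most three variables. Let $R$ be any set of variables, called a *frame*. A *window* is a set $W$ with
$$R\subseteq W\subseteq R\cup\operatorname{var}(c)$$
for some constraint $c$. Introduce a hidden feature $\langle g\rangle$ for every $[r]$-valued function $g$ of the variables that depends only on some window. A function belonging to several windows gets a single feature. In particular, each constrained variable $a$ has a feature $\langle a\rangle$.

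Let $\Gamma(R)$ consist of the following determinations.

- $\langle g\rangle,\langle h\rangle\succ\langle\varphi(g,h)\rangle$, whenever $g,h$ belong to a common window and $\varphi$ is a binary operation.
- $\emptyset\succ\langle g\rangle$, whenever $g$ belongs to $R\cup\operatorname{var}(c)$ and is constant on the assignments satisfying $c$.

For a frame of bounded size, this is $O(1)$ determinations per constraint. If $\Gamma(R)$ holds on $D$, each window $W$ gives a family of the kind above, with $\Omega=[r]^W$. Write $N(W)$ for its number of classes.

**Theorem 4:** Suppose that $\Gamma(R)$ holds on $D$, that $N(R)>r$, and that no window is exceptional. Then each $d\in D$ can be given an assignment $\pi(d)$ satisfying all the constraints, so that for every constrained variable $a$,
$$\langle a\rangle(d)=\langle a\rangle(d')\iff\pi(d)_a=\pi(d')_a.\tag{2}$$

**Proof:** Every window has $N(W)\ge N(R)>r$, and hence a unique realization $\pi_W$. If $W'\subseteq W$ are windows, the projection of $\pi_W$ to $W'$ is a realization, so it equals $\pi_{W'}$. Define $\pi(d)_a=\pi_{R\cup\{a\}}(d)_a$. Then $\pi$ agrees with every $\pi_W$, and (2) holds.

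Suppose $\pi(d)$ violates $c$, and let $W=R\cup\operatorname{var}(c)$. The indicator of the point $\pi_W(d)$ vanishes on the assignments satisfying $c$, so its feature is constant. Then $\pi_W$ sends all of $D$ to that point, contradicting $N(W)>1$. □

## 3 Derivable Bias

We now turn a circuit for evaluating hypotheses into a theory. For conjunctions, for example, the circuit would take parameters saying which literals are present, together with an instance, and return the classification. The parameters will become hidden features that are declared constant. It costs nothing to allow a side condition on them too.

**Definition 5 (Description):** A *description* is a pair of circuits $C(\theta,z)$ and $V(\theta,z,y)$ over $[r]$, whose gates are arbitrary binary operations, with $z=(z_1,\dots,z_n)$. Its *size* is the number of inputs and gates. A pair $(\theta,u)$ is *admissible* if
$$\forall x\in[v]^n\ \exists y\quad V(\theta,u(x),y)=1.$$
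The class described consists of the rules $w(C(\theta,u(x)))$ with $(\theta,u)$ admissible and $w:[r]\to[v]$. An *evaluator* is a description in which $V$ is constantly 1.

Every class obeying the substitution law has an evaluator: let $\theta$ select a member of the class, and let $C$ look up its value.

One difficulty remains. Theorem 4 needs a frame with more than $r$ classes, but a theory cannot force any hidden feature to vary. We therefore supply several frames, arranged so that one of them works whenever enough information enters the circuit.

**Theorem 5:** Let $H$ have a description of size $m$, and let $I$ contain its relevant indices. There is a fan-in two theory $\Sigma$ with $O(m\log n)$ determinations, constructible in polynomial time, such that $H\subseteq H(\Sigma)$ and every rule of $H(\Sigma)\setminus H$ is of one of two kinds:

1. a rule small on $I$;
2. when $r=2$, a rule $x_i\oplus x_j$ or its negation.

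If the description is an evaluator, the second kind occurs only when $x_i\wedge x_j\in H$.

**Proof:** *The theory.* Take a variable for each input and gate of the circuits, and let $o$ be the output of $C$. The constraints say that each gate is computed correctly, that $z_i\in[v]$, and that $V$ outputs 1. Add a vacuous constraint on any of these variables not yet mentioned.

Put $k=r+1$. Choose $O(\log n)$ colourings $\chi:\{1,\dots,n\}\to[k]$ such that every set of at most $k$ indices is coloured injectively by one of them. Such perfect hash families can be constructed in polynomial time for fixed $k$ (see Alon, Yuster & Zwick, 1995). For each $\chi$, introduce new variables $t_{\chi,0},\dots,t_{\chi,k-1}$, and let
$$R_\chi=\{t_{\chi,0},\dots,t_{\chi,k-1},o\}.$$
The theory has three parts.

(a) All the sets $\Gamma(R_\chi)$. As before, equal functions share a feature.

(b) The determinations $\emptyset\succ\langle\theta_j\rangle$ for all $j$; $P_i\succ\langle z_i\rangle$ for $i\in I$; $\emptyset\succ\langle z_i\rangle$ for $i\notin I$; $\langle a\rangle,\langle b\rangle\succ\langle a'\rangle$ for each gate $a'$ of $C$ with inputs $a,b$; and $\langle o\rangle\succ Q$.

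(c) For each $\chi$ and colour $c$, list the indices of that colour as $i_1,\dots,i_s$. Introduce a chain of features $S_0,\dots,S_s$, all new except for $S_s=\langle t_{\chi,c}\rangle$. Include $\emptyset\succ S_0$. For each $j\ge1$, let each of $S_{j-1},\langle z_{i_j}\rangle,S_j$ be determined by the other two.

There are $O(m\log n)$ determinations, and (b) makes $Q$ reachable.

*Every rule of $H$ has a world.* Let $f=w(C(\theta,u(x)))$ with $(\theta,u)$ admissible. For $i\notin I$, replace $u_i$ by the constant $u_i(0)$. This preserves both $f$ and admissibility.

For each instance $x$, form an assignment $\sigma(x)$ from $\theta$, $z=u(x)$, a witness $y$, and the resulting gate values. Let $t_{\chi,c}$ be the sum modulo $r$ of the $z_i$ of colour $c$. Interpret $\langle g\rangle$ as $g(\sigma(x))$, the chain features as partial sums, and $Q$ as $f$. All the determinations hold.

*Finding a frame.* Now take any world. The feature $\langle z_i\rangle$ is a function of $x_i$. Let $n_i$ be the number of values it takes, and call $i$ *live* if $n_i>1$. Live indices lie in $I$. By (b), both $\langle o\rangle$ and $Q$ are functions of the $\langle z_i\rangle$. If $\prod_i n_i\le r$, then $Q$ is small on $I$, so assume $\prod_i n_i>r$.

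In a chain, $S_j$ is a function of $\langle z_{i_1}\rangle,\dots,\langle z_{i_j}\rangle$. Thus $S_{j-1}$ and $\langle z_{i_j}\rangle$ depend on disjoint sets of coordinates, and take every combination of their values. When either is held fixed, $S_j$ determines the other. So $S_j$ takes at least as many values as each of them. By induction, $\langle t_{\chi,c}\rangle$ takes at least $n_i$ values for every $i$ of colour $c$.

Let $J$ be the set of live indices if there are at most $k$, and any $k$ of them otherwise. Choose $\chi$ injective on $J$, and put $R=R_\chi$. The features $\langle t_{\chi,c}\rangle$ for different colours depend on disjoint sets of coordinates. Hence, using $2^k>r$ when $|J|=k$,
$$N(R)\ge\prod_{i\in J}n_i>r.$$

*The main case: $r\ge3$, or at least three indices are live.* No window is exceptional, since for $r=2$ we have $N(R)\ge8$. Apply Theorem 4 with $D=[v]^n$.

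By (2), the parameters in $\pi(x)$ have a value $\theta$ independent of $x$, and $\pi(x)_{z_i}$ is a function $u_i(x_i)$. The constraints say that $u_i$ maps into $[v]$, that $(\theta,u)$ is admissible, and that $\pi(x)_o=C(\theta,u(x))$. Since $\langle o\rangle\succ Q$, equation (2) makes $Q$ a function of $\pi(x)_o$. Therefore $Q\in H$.

*The remaining case: $r=v=2$, with exactly two live indices $i,j$.* Here $Q$ depends only on $x_i,x_j$. The features $\langle z_i\rangle$ and $\langle t_{\chi,\chi(i)}\rangle$ each equal $x_i$ or its negation, and similarly for $j$. So no two of the instances in $D=\{0,e_i,e_j,e_i+e_j\}$ are alike in any window.

If $Q$ depends on at most one coordinate, it is small on $I$. Otherwise $\langle o\rangle$ is $Q$ or its negation, and there are two possibilities.

First, $Q$ may equal 1 on an odd number of elements of $D$. Since $o$ belongs to every window, no window is exceptional on $D$. Apply Theorem 4 on $D$, and extend $\pi$ to all instances by ignoring the coordinates other than $i,j$. Equation (2) still holds for the parameters, the $z_l$ and $o$. The argument of the main case gives $Q\in H$.

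Second, $Q$ may be $x_i\oplus x_j$ or its negation, which is the second kind of rule. Suppose that the description is an evaluator. Apply Theorem 4 on $\{0,e_i,e_j\}$, where every window has exactly three classes. We obtain $\theta$ and $u$, with $u_l$ constant for $l\ne i,j$, such that $f(x)=C(\theta,u(x))$ satisfies
$$f(e_i)=f(e_j)\ne f(0).$$
Every pair is admissible, so $f\in H$. Up to negation, $f$ is $x_i\oplus x_j$ or $x_i\vee x_j$. By substitution, either $Q\in H$ or $x_i\wedge x_j\in H$. □

**Theorem 6:** A class of rules is $r$-derivable if and only if it obeys the substitution and storage laws and, when $r=2$, the exclusive-or law. If such a class has an evaluator of size $m$, it is the bias of a fan-in two theory with $O(m\log n)$ determinations, and of an acyclic one with $O(m^2\log^2n)$.

**Proof:** Necessity is Theorem 1. For sufficiency, apply Theorem 5 to an evaluator, with $I$ the set of relevant indices. The laws put both kinds of additional rule inside $H$, so $H(\Sigma)=H$. Theorem 2 gives the acyclic theory. □

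For Boolean concepts the conditions are particularly simple. Call a nonempty class *closed* if it is preserved by negating the output, negating an input, and fixing an input to a constant. For Boolean rules this is the substitution law.

**Corollary:** Let $v=2$.

- The 2-derivable classes are the closed classes that contain $x_i\oplus x_j$ whenever they contain $x_i\wedge x_j$.
- The 3-derivable classes are all the closed classes.
- For $r\ge4$, the $r$-derivable classes are the closed classes that contain every function of at most $\lfloor\log_2r\rfloor$ relevant features.

In particular, for $r\ge2^n$ only the unbiased spaces on subsets of the features are derivable.

**Proof:** The rules small on $I$ are the functions of at most $\lfloor\log_2r\rfloor$ coordinates in $I$. For $r\le3$ these are constants and literals, which a closed class contains for all its relevant indices. □

Consider the conjunctions of literals together with their negations and the constants. This class is closed, and contains $x_1\wedge x_2$ but not $x_1\oplus x_2$. The same is true of linear threshold functions, of decision lists of literals, and of read-once formulæ over $\wedge,\vee,\neg$. Each of these biases is therefore derivable *for $r=3$ and for no other $r$*.

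Each becomes derivable from Boolean features once the $n(n-1)$ rules $x_i\oplus x_j$ and $\neg(x_i\oplus x_j)$ are added. For the conjunctive bias, with or without these rules, there is an evaluator of size $O(n)$, so $O(n\log n)$ determinations suffice.

The construction is close to optimal in size, class by class. For a derivable class $H$, let $m(H)$ be the least size of a description. Let $\ell(H)$ be $n$ plus the least number of determinations in a fan-in two theory with bias $H$.

**Theorem 7:** For $r\ge3$, every $r$-derivable class satisfies
$$m(H)=O(\ell(H))\qquad\text{and}\qquad \ell(H)=O(m(H)\log n).$$
The same holds for $r=2$ if $H$ contains $x_i\oplus x_j$ for all relevant $i,j$.

**Proof:** The second bound follows from Theorems 1 and 5. For the first, take a theory for $H$. Let $\theta$ hold a function table for each determination, and let $y$ hold values for the hidden features and the goal. The circuit $V$ checks that the goal value lies in $[v]$ and that $y$ obeys all the tables, with $z_i$ in place of $P_i$. The circuit $C$ computes the goal from the tables, following the steps by which $Q$ is reachable. Both circuits have size $O(\ell(H))$.

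Every world supplies tables that are admissible with $u$ the identity. Conversely, if $(\theta,u)$ is admissible, choosing a witness for each $x$ gives a world with goal $C(\theta,u(x))$. By substitution, the class described is exactly $H$. □

Whether the operational features determine the goal can be decided by simple chaining. Finding out what else the theory says about the goal is much harder.

**Theorem 8:** Fix $v=2$ and any $r\ge2$. Deciding whether the bias of a given fan-in two theory contains $x_1\oplus\dots\oplus x_n$ is $\Sigma_3^p$-complete, even for acyclic theories.

**Proof:** The rule is allowed exactly when there exist function tables such that, for every instance, there exist hidden values obeying the tables with $Q$ equal to the parity. This is a $\Sigma_3^p$ condition.

Deciding a quantified Boolean formula $\exists\theta\,\forall z\,\exists y\ \psi$ is $\Sigma_3^p$-complete (Stockmeyer, 1976). Pad it so that $z$ has $n\ge r+1$ coordinates. Let $V$ evaluate $\psi$ and let $C$ compute the parity of $z$, reading nonzero values as true. The described class contains the $n$-variable parity exactly when some $(\theta,u)$ is admissible with all $u_i$ bijective. This happens exactly when the formula is true.

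Apply Theorem 5 with $I=\{1,\dots,n\}$. The parity is not of either additional kind, since $2^n>r$ and $n\ge3$. Finally, apply Theorem 2. □

**Corollary:** Unless NP = coNP, no sound inference system with efficiently checkable proofs has a polynomial-length proof of every true statement that a theory excludes a rule.

Lastly, the storage and exclusive-or laws, and closure under restriction, all depend on the operational features being leaves.

**Theorem 9:** Suppose operational features may also occur on the right, and $v^n>\max(r,4)$. A nonempty class $H$ is then the bias of a theory if and only if $w(f(u(x)))\in H$ for all $f\in H$, all maps $w:[v]\to[v]$ and all *permutations* $u_i$ of $[v]$.

**Proof:** The substitution argument of Theorem 1 still applies to permutations, since $u_i(x_i)$ and $x_i$ determine each other.

Conversely, let $C$ be a lookup circuit whose functions $C(\theta,\cdot)$ are exactly the members of $H$. Construct the theory of Theorem 5 with $V=1$ and $I=\{1,\dots,n\}$, and add $\langle z_i\rangle\succ P_i$ for every $i$. Each member of $H$ retains the world constructed with $u$ the identity. In every world $n_i=v$ for all $i$, so the main case of that proof applies. It gives $Q=w(C(\theta,u(x)))$, and (2) makes each $u_i$ a permutation. Hence $Q\in H$. □

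## 4 Discussion

The proposal to derive bias from declarative knowledge is due to Russell and Grosof (1987). The closest analyses of the resulting hypothesis spaces begin with a given derivation. Russell (1988) counted the rules allowed by a tree, and Tadepalli and Russell (1998) showed how to learn them from examples and membership queries. Farhoodi, Filom, Jones and Kording (2019) characterized the Boolean and analytic functions of a given binary tree by differential identities. Theorem 6 goes in the opposite direction, from a hypothesis space to knowledge that entails it. I know of no earlier characterization of this kind.

Determinations between functions are the functional dependencies of database theory. The proof of the storage law uses the familiar method of combining two-row counterexamples (Armstrong, 1974; Fagin, 1982). Work on dependencies over bounded domains has studied which systems of dependencies a single table can realize exactly (Chee, Zhang & Zhang, 2019). In universal algebra, the relations definable by conjunction and existential quantification are those preserved by all polymorphisms (Geiger, 1968). That theorem gives an abstract criterion here, but supplies neither explicit laws nor small theories. The alternative between a star and a triangle in Theorem 3 is the one behind Whitney's (1932) theorem on line graphs, and the triangle is the source of the exclusive-or law.

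The closest constructions come from network coding. Li (2021) uses dependencies and fixed alphabet sizes to build exclusive-or gates, switches, and arbitrary conditions on the states of switches. The lamp example and the chains in Theorem 5 use the same mutual determination as his exclusive-or checker. His networks require sources to be decoded, which corresponds to the setting of Theorem 9 and prevents signals from degenerating. When operational features are leaves, hidden features can always lose values. Theorems 3 to 5 account for all the degenerate worlds, which is what makes an exact answer possible.

For the study of autonomous learning, the results show that derived biases are almost as varied as syntactic ones. With three-valued hidden features, any closed class of Boolean rules with a polynomial-size evaluator follows from polynomially many statements of relevance. The cost of this expressive power appears in Theorem 8: a derivation tree is easy to find, while the full bias is hard to compute.

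Several questions remain. The constant in Theorem 5 is very large, because every function on a window receives a feature, and practical theories for particular biases would be of interest. I do not know whether the factor $\log n$ is necessary. It would also be natural to extend the characterization to operational features with more values than the hidden ones, and to domains in which some combinations of operational values cannot occur.
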